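# The price of waiting in sampled-data extremum seeking with arbitrary stochastic optimisation algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sampled-data extremum seeking makes a dynamical system resemble a static map by waiting before each measurement. This paper asks how much time is needed to make the two statistically indistinguishable to every optimisation algorithm. The plant has $m$ inputs confined to a cube, a steady-state map of Hölder smoothness $s>1$, and transients that decay uniformly like $t^{-p}$, where $p=\infty$ stands for exponential decay. The measurement noise is a martingale difference of unknown distribution, with a known variance bound and bounded conditional moments of all orders. If $m/s+1/p<2$, one interface lets any algorithm run on the plant at asymptotically one query per sampling period. The law of the entire run is absolutely continuous with respect to its law on the static map in Gaussian white noise, and can be made arbitrarily close to it in total variation. The condition is sharp for the total variation guarantee. For all $m$, $s$ and $p$, and sufficiently large bounds on the class of plants, the least worst-case expected time needed to answer $n$ queries is determined up to a factor $n^{o(1)}$.

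*Keywords:* Extremum seeking; Sampled-data control; Stochastic approximation; Time-scale separation; Fundamental limitations

## 1. Introduction

An extremum seeking controller optimises the steady-state output of a plant for which no model is available. Continuous-time designs use a dither that is slow relative to the plant (Krstić & Wang, 2000; Tan, Nešić, & Mareels, 2006). Sampled-data designs hold each input until the transient has subsided and then pass the measurement to a numerical optimiser (Teel & Popović, 2001). The attraction of the second approach is modularity. Whole classes of deterministic optimisers can be connected to a plant without being analysed afresh (Hazeleger, Nešić, & van de Wouw, 2022; Khong, Nešić, Tan, & Manzie, 2013).

Khong, Tan, Manzie, and Nešić (2015) take this programme to noisy measurements. For three stochastic approximation methods, they state that a fixed waiting time gives convergence to the optimum with probability one (w.p.1), and they propose other stochastic methods as future work. A fixed waiting time would mean that the dynamics cost only a constant factor in time. Section 6 shows, however, that their finite-difference scheme can converge to a wrong point for every waiting time. The obvious repair is to lengthen the waits without bound, after which almost all of the time is spent waiting. It is natural to ask whether modularity, exact convergence and a bounded time per query can be had together.

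This paper answers that question for all algorithms at once. An interface is placed between the algorithm and the plant. It must reproduce, approximately in total variation, the run that the algorithm would have on the steady-state map in Gaussian white noise. Suppose that the $m$ inputs lie in a cube, the map has smoothness $s>1$, and transients decay uniformly like $t^{-p}$. Suppose also that the noise is a martingale difference with a known variance bound and bounded moments. Three results are proved.

- If $m/s+1/p<2$, an interface that depends on neither the plant nor the algorithm answers $n$ queries in at most $n+o(n)$ sampling periods. Every almost sure property of the static run is inherited (Theorem 10).
- If $m/s+1/p\ge2$, no interface achieves this speed uniformly over a sufficiently large class of plants (Theorem 13). For exponentially stable plants with thrice differentiable maps, waiting is thus asymptotically free exactly when $m\le5$.
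- For such classes, the optimal expected time is $n^{\Gamma+o(1)}$ in every regime (Theorem 15), where

$$\Gamma:=\max\Big\{1,\ \frac{1+\alpha}{2}+\frac1{4p},\ \frac\alpha2+\frac1{2p}\Big\},\qquad \alpha:=\min\Big\{1,\frac m{2s}\Big\}.\tag{1}$$

For comparison, waiting before each measurement until the transient is below $n^{-1/2}$ takes about $n^{1/(2p)}$ periods per query. When $p\ge1/2$, the square root of this suffices in every dimension, up to a factor $n^{o(1)}$. The results are asymptotic and the constants are large. The lower bounds concern interfaces that serve all algorithms, and a particular algorithm may be cheaper to serve (Corollary 12).

Related work on dynamic plants treats particular controllers. Examples are Liu and Krstić (2016), the unbiased designs of Yilmaz, Diagne, and Krstić (2024), and the scheme of Guay, Wang, Cao, and Damjanovic (2026) for diffusions. L'Ecuyer and Yin (1998) study stochastic approximation when bias is reduced by longer simulation runs. Sharp rates for noisy optimisation are known for static maps (Polyak & Tsybakov, 1990; Yu, Wang, Huang, Lei, & Lee, 2024; Zhang et al., 2026). The notion of emulation used here is a causal form of Le Cam's comparison of experiments. For $p=\infty$, the threshold becomes the condition $s>m/2$ for equivalence of static regression and white noise (Brown & Low, 1996; Brown & Zhang, 1998; Reiß, 2008). Those works involve neither dynamics nor feedback.

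Several known devices enter the constructions. They are sampling in blocks (Agrawal, Hegde, & Teneketzis, 1988), Poisson product estimators (Beskos, Papaspiliopoulos, Roberts, & Fearnhead, 2006), sampling from the positive part of a signed kernel (Lou, Bresler, & Pananjady, 2024), and the random lattice coupling of Wilson (2000). The randomised waiting of Section 5.3 is in the spirit of Nacu and Peres (2005) and Rhee and Glynn (2015).

Sections 2 and 3 describe the plants and the framework. Section 4 analyses measurement at a constant input, and Section 5 contains the main results. Examples and conclusions are given in Sections 6 and 7.

## 2. Dynamical systems

Let $\Omega:=[0,1]^m$; any other box can be rescaled to this one. Fix $s>1$ and put $r:=\lceil s\rceil-1$. The norm $\|Q\|_s$ is the largest of the supremum norms of the partial derivatives of $Q:\Omega\to\mathbb R$ of order at most $r$ and the Hölder constants, with exponent $s-r$, of those of order $r$.

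The standard normal density is denoted $\varphi$, total variation distance is denoted $d_{\rm TV}$, and $H^2(P,P'):=1-\int\sqrt{dP\,dP'}$. Recall that $H$ is a metric, and that $H^2$ is jointly convex and does not increase under randomised maps. Also,

$$H^2\le d_{\rm TV}\le\sqrt2H,\qquad H^2\big(\mathcal N(a,vI),\mathcal N(a',vI)\big)\le\frac{\|a-a'\|_2^2}{8v}.\tag{2}$$

**Definition 1.** A *plant* is a deterministic causal system with a fixed initial state, driven through a zero-order hold of period $T$. Its input during period $t=1,2,\dots$ is $u_t\in\Omega$, and its output at the end of that period is $y_t\in\mathbb R$.

**Assumption 2.** There is a steady-state map $Q$ with $\|Q\|_s\le M$ such that, for every input sequence and every $i\ge1$,

$$|y_t-Q(u_t)|\le Mi^{-p}\quad\text{whenever }u_{t-i+1}=\dots=u_t.\tag{3}$$

Here $0<p\le\infty$. For $p=\infty$ the right-hand side is replaced by $Me^{-i/M}$, and $1/p:=0$. The class of such plants is denoted $\mathcal P(s,p,M)$.

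For each finite $p$, the class $\mathcal P(s,\infty,M)$ is contained in some $\mathcal P(s,p,M')$.

**Remark 3.** Assumption 2 attaches a rate to the hypotheses of Khong et al. (2015), which allow infinite-dimensional states and general attractors and correspond to $s=3$. In their notation, let $R:=\Delta+2\mathcal A_{\max}+1$ and choose $T$ with $\beta(R,T)\le1$. By induction, each period starts within distance $R$ of the relevant attractor and ends within distance $1$ of it. If the output map is Lipschitz on bounded sets, the left-hand side of (3) is therefore at most a constant times $\beta(R,iT)$. If the state is bounded uniformly over all inputs in $\Omega$, any $T>0$ will do.

**Assumption 4.** The controller measures $y_t+\epsilon_t$. The conditional law of $\epsilon_t$ given the whole past, including the controller's random numbers, depends only on $u_1,\dots,u_t$ and $\epsilon_1,\dots,\epsilon_{t-1}$. It has mean zero, variance at most $1$, and $q$th absolute moment at most $M_q<\infty$ for every $q$.

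Any known variance bound can be normalised to $1$. The constants $M_q$ are fixed and large enough to admit standard normal noise. Below, $C$ and $c$ denote positive constants that may depend on $m,s,p,M,(M_q)$ and an auxiliary exponent $\kappa$, but not on the individual plant, noise or algorithm.

## 3. Sampled-data extremum seeking framework

An *algorithm* chooses each query $v_k\in\Omega$ as a measurable function of a random seed and the earlier answers $Y_1,\dots,Y_{k-1}$. Its *run* consists of the seed and all the answers. The *ideal law* $P^\circ$ is the law of the run when

$$Y_k=Q(v_k)+Z_k$$

with independent standard normal $Z_k$.

An *interface* is a causal randomised rule that receives $v_k$, operates the plant for zero or more periods, and returns $Y_k$. Computation is regarded as instantaneous. Let $t_k$ be the total number of periods used when $Y_k$ is returned, and let $P$ be the resulting law of the run. The usual sampled-data scheme is the interface that applies $v_k$ and returns the next measurement.

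**Definition 5.** An interface is *faithful up to $n$* if $d_{\rm TV}(P,P^\circ)\le1/2$ on the seed and first $n$ answers, for every plant in $\mathcal P(s,p,M)$, every noise satisfying Assumption 4 and every algorithm. The *emulation time* $\mathcal T(n)$ is the infimum, over such interfaces, of the worst-case value of $E\,t_n$.

The following form of the criterion of Kakutani (1948) and Kabanov, Liptser, and Shiryaev (1977) is used to compare laws.

**Lemma 6.** *Let $U$ be a random element and $Z_1,Z_2,\dots$ real random variables. Suppose the conditional law of $Z_i$ given $(U,Z_1,\dots,Z_{i-1})$ is within $H^2$-distance $h_i$ of $\mathcal N(0,1)$, where the $h_i$ are summable constants. Let $P_0$ be the law under which $U$ is unchanged and the $Z_i$ are standard normal and independent of each other and of $U$. Then the law of $(U,Z)$ is within total variation $(2\sum h_i)^{1/2}$ of $P_0$. If the conditional laws have densities, it is also absolutely continuous with respect to $P_0$.*

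**Proof.** Assume $h_i\le1$. Let $P_k$ follow the true law up to $Z_k$ and use independent standard normal variables afterwards. Integrate out one coordinate at a time, starting from the last. This shows that the affinity $1-H^2$ between the true law and $P_k$ on the first $n$ coordinates is at least $\prod_{k<i\le n}(1-h_i)$. By (2), and letting $n\to\infty$, their total variation distance is at most $(2\sum_{i>k}h_i)^{1/2}$. The case $k=0$ is the first claim. If densities exist, every $P_0$-null set is $P_k$-null, and letting $k\to\infty$ gives the second. □

## 4. Measurement at a constant input

This section describes a procedure $\mathsf G(x,L)$ that takes about $L$ periods and returns a variable with law close to $\mathcal N(Q(x),1/L)$. For $L\ge e^8$, put

$$\eta:=1/\ln L,\qquad W:=\lceil\eta L\rceil,\qquad B:=(1+8\eta)L.$$

The input is held at $x$ throughout.

(a) Let $\hat\mu$ be the mean of the first $W$ measurements.

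(b) Draw a Poisson variable $N$ of mean $B$ and take $N$ further measurements. Afterwards add an independent $\mathcal N(0,\eta)$ variable to each, obtaining $X_1,\dots,X_N$.

(c) Put $a_i:=\sqrt L\,(X_i-\hat\mu)/B$ and

$$f:=\prod_{i=1}^N\Big(1-a_i\frac d{dy}\Big)\varphi.\tag{4}$$

Draw $V$ from the density $f_+/\int f_+$ and return $G:=\hat\mu+V/\sqrt L$.

The function $f$ has integral one. The next lemma shows that its negative part is very small.

**Lemma 7.** *Let $0<\eta\le1/8$, $\sum a_i^2\le1-\eta$, $\max|a_i|\le\eta^9/24$ and $S:=\sum a_i$. Then $f(y)>0$ for $|y-S|\le1/\eta$, and*

$$\int_{|y-S|>1/\eta}|f(y)|\,dy\le3\eta^{-1/2}e^{-1/(4\eta^2)}.$$

**Proof.** Put $\omega:=1-\sum a_i^2\in[\eta,1]$ and $z:=y-S$. Integration by parts gives $\int e^{\zeta y}f(y)\,dy=e^{\zeta^2/2}\prod(1+a_i\zeta)$. Inversion along the line $\zeta=t+\mathrm i\xi$ yields, for every real $t$,

$$f(y)=\frac1{2\pi}\int e^{-\zeta z+\omega\zeta^2/2}R(\zeta)\,d\xi,\qquad R(\zeta):=\prod_i(1+a_i\zeta)e^{-a_i\zeta+a_i^2\zeta^2/2}.$$

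Since $|1+w|^2\le\exp(2\operatorname{Re}w+|w|^2)$, one has $|R(\zeta)|\le e^{(1-\omega)t^2}$. The integrand therefore has modulus at most $\exp(-tz+t^2-\eta\xi^2/2)$. Taking $t=z/2$ gives $|f(y)|\le(2\pi\eta)^{-1/2}e^{-z^2/4}$, which implies the integral bound.

For $|z|\le1/\eta$ take $t=z/\omega$, so that $|t|\le\eta^{-2}$. Then $f(y)$ is a positive multiple of $E\operatorname{Re}R(t+\mathrm iZ/\sqrt\omega)$, where $Z$ is standard normal. On the event $|Z|/\sqrt\omega\le\eta^{-3}$ one has $|\zeta|\le2\eta^{-3}$. Hence $|\log R|\le\sum|a_i\zeta|^3\le1/3$ and $\operatorname{Re}R\ge1/2$. The complementary event has probability at most $2\exp(-\eta^{-5}/2)$, and $|R|\le\exp(\eta^{-4})$ on it. The expectation is thus positive. □

A quantity is called *negligible* if it is $O(L^{-A})$ for every $A$, uniformly in the plant, the noise, $x$ and the past. Write $p':=\min\{p,1/2\}$.

By the inequality of Burkholder (1973), a sum of $i$ martingale differences with bounded $q$th moments has $q$th moment $O(i^{q/2})$ for $q\ge2$. Let $\hat\mu_i$ be the mean of the first $i$ measurements of a hold at $x$. Markov's inequality with large $q$, a union bound and (3) show that, for every $\kappa>0$,

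$$|\hat\mu_i-Q(x)|\le L^\kappa i^{-p'}\quad\text{for all }i\le4L,\tag{5}$$

except with negligible probability.

**Proposition 8.** *Suppose Assumptions 2 and 4 hold with $p<\infty$. Conditionally on the past at the start of $\mathsf G(x,L)$, the output $G$ has a density, and:*

*(i) $H^2\big(\mathrm{law}(G),\mathcal N(Q(x),1/L)\big)\le CL^{1-2p}(\ln L)^{2p+1}$;*

*(ii) for every $\kappa>0$, $|G-Q(x)|\le L^{\kappa-p'}$ except with negligible probability.*

**Proof.** It suffices to consider large $L$. Write $Q$ for $Q(x)$. Condition on step (a), and assume that (5) holds at $i=W$ with a small $\kappa<p'$. Then

$$X_i=Q+w_i+\xi_i,\qquad |w_i|\le b:=MW^{-p}.$$

The transients $w_i$ are deterministic, and the $\xi_i$ are martingale differences of conditional variance at most $1+\eta$. By Assumption 4, the sequence may be continued beyond $N$ and regarded as independent of $N$. For large $L$ one has $(|\hat\mu-Q|+b)^2\le\eta$, whence

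$$E(a_i^2\mid\text{past})\le L(1+2\eta)/B^2\le(1-3\eta)/B.\tag{6}$$

The hypotheses of Lemma 7 fail only with negligible probability. Indeed, $N\le(1+\eta)B$ except with probability at most $e^{-\eta^2B/3}$. The variables $La_i^2$ have bounded moments of all orders. Over the indices $i\le(1+\eta)B$, and except with negligible probability, it follows that $\max|a_i|\le L^{-1/4}$ and that $\sum a_i^2$ exceeds the sum of its conditional means by at most $L^{-1/4}$. The latter sum is at most $1-2\eta$ by (6).

Lemma 7 now gives $|V-S|\le\ln L$ except with negligible probability. Moreover,

$$\hat\mu+\frac S{\sqrt L}-Q=\Big(\frac NB-1\Big)(Q-\hat\mu)+\frac1B\sum_{i\le N}(w_i+\xi_i).$$

The right-hand side is $O(L^\kappa W^{-p'})$ except with negligible probability. Since $\kappa$ can be arbitrarily small, (ii) follows.

For (i), first replace every $w_i$ by zero, which leaves the estimates above intact. Each $a_i$ then has conditional mean $\nu/B$, where $\nu:=\sqrt L(Q-\hat\mu)$. The Fourier transform of $f$ is $\hat f(\xi)=e^{-\xi^2/2}\prod(1+\mathrm i\xi a_i)$. Successive conditioning, (6) and the identity $Ez^N=e^{B(z-1)}$ give

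$$E\hat f(\xi)=e^{-\xi^2/2+\mathrm i\xi\nu},\qquad E|\hat f(\xi)|^2\le e^{-3\eta\xi^2}.$$

By Fourier inversion and Minkowski's inequality, $Ef(y)=\varphi(y-\nu)$ and $E\sup|f|^2\le1/\eta$.

Let $\tilde f:=f_+/\int f_+$ and $I:=[\nu-1/\eta,\nu+1/\eta]$. Since $V$ has density $E\tilde f$,

$$d_{\rm TV}\big(\mathrm{law}(V),\mathcal N(\nu,1)\big)\le2e^{-1/(2\eta^2)}+E\int_I(f-\tilde f)_+.$$

The last integral is at most $\int f_-$, which is negligible when Lemma 7 applies. It is always at most $2\eta^{-1}\sup|f|$, so the remaining event contributes a negligible amount by the Cauchy–Schwarz inequality. Without transients, $G$ is therefore within negligible total variation of $\mathcal N(Q,1/L)$.

Finally, restore the transients. Given $N$ and the measurement noise, the vectors $(X_i)$ and $(X_i-w_i)$ are Gaussian with covariance $\eta I$. By (2) and convexity, the two resulting laws of $G$ are within $H^2$-distance

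$$Bb^2/(8\eta)\le CL^{1-2p}(\ln L)^{2p+1}.$$

The triangle inequality for $H$, followed by averaging over step (a), proves (i). □

## 5. Emulation of the steady-state map

### 5.1. One sampling period per query

The interface makes long visits to grid points near the queries, stores what it measures, and answers many later queries from the store. The stored information must be divisible into independent portions of arbitrary size. It is therefore kept in the form of Brownian paths.

Fix an integer $j_0$. Epoch $j_0$ consists of the queries $k\le2^{j_0}$, and epoch $j>j_0$ of those with $2^{j-1}<k\le2^j$. In epoch $j$, divide $\Omega$ into cubes of side $1/J_j$, where $J_j:=\lceil j2^{j/(2s)}\rceil$. The *nodes* are the points of the finer grid of spacing $1/(rjJ_j)$. Their number is

$$K_j:=(rjJ_j+1)^m\asymp j^{2m}2^{jm/(2s)}.$$

**Lemma 9.** *For each $v\in\Omega$ there are weights $\omega_x$, independent of $Q$ and supported on at most $(r+1)^m+1$ nodes of a cube containing $v$, such that*

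$$1\le\Lambda:=\sum_x|\omega_x|\le1+\frac Cj,\qquad\Big|\sum_x\omega_xQ(x)-Q(v)\Big|\le Cj^{-s}2^{-j/2}.$$

**Proof.** Let $\Pi Q=\sum_z\ell_zQ(z)$ be the tensor-product Lagrange interpolant on the $(r+1)^m$ equally spaced nodes of the cube. It reproduces polynomials of degree $r$, so $|Q-\Pi Q|\le CJ_j^{-s}$ on the cube. Let $x_0$ be the node of the cube nearest to $v$, and define the weights by

$$\sum_x\omega_xQ(x):=Q(x_0)+\Pi Q(v)-\Pi Q(x_0).$$

They sum to one, and the error is $(Q-\Pi Q)(x_0)-(Q-\Pi Q)(v)$. Each $\ell_z$ has Lipschitz constant at most $CJ_j$, so $\sum_z|\ell_z(v)-\ell_z(x_0)|\le C/j$. □

Assume $m<2s$, put

$$L_j:=\frac{2^j}{jK_j},\tag{7}$$

and take $j_0$ large enough that $L_j\ge e^8$ for all $j\ge j_0$. The interface $\Sigma$ is defined as follows.

1. Each node carries a continuous path, called its *tape*, which is empty at the start of the epoch.
2. To extend the tape at $x$, call $\mathsf G(x,L_j)$. Append a segment of length $L_j$ whose increments are those of $t\mapsto tG+\mathsf b(t)$, where $\mathsf b$ is an independent Brownian bridge on $[0,L_j]$.
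3. To answer a query $v$, read the next $\Lambda|\omega_x|$ units of the tape at each node $x$, extending a tape only when it runs out. With $I_x$ the increment over the portion read, return

$$Y:=\Lambda^{-1}\sum_x\operatorname{sign}(\omega_x)I_x.\tag{8}$$

Note that $\Sigma$ depends only on $m$, $s$ and $j_0$.

**Theorem 10.** *Suppose Assumptions 2 and 4 hold and $m/s+1/p<2$. For every algorithm connected to the plant through $\Sigma$:*

*(i) the law $P$ of the infinite run is absolutely continuous with respect to $P^\circ$;*

*(ii) $d_{\rm TV}(P,P^\circ)\to0$ as $j_0\to\infty$;*

*(iii) for fixed $j_0$, $\limsup_k t_k/k\le1$ w.p.1 and $E\,t_k\le k+o(k)$;*

*(iv) every input applied while query $k$ is pending lies within $\sqrt m\,k^{-1/(2s)}$ of $v_k$.*

*Part (ii) and the bound on $E\,t_k$ are uniform over $\mathcal P(s,p,M)$, the noise and the algorithm.*

**Proof.** If $p=\infty$, replace it by a finite value that still satisfies the hypothesis.

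A query reads $\Lambda^2$ units of tape, and after each answer at most $L_j$ units remain unread at each node. Epoch $j$ therefore contains at most

$$n_j:=\big\lceil(1+C/j)^22^j/L_j\big\rceil+K_j\le C2^j/L_j\tag{9}$$

calls. Write the output of each call as $Q(x)+Z/\sqrt{L_j}$. List these variables $Z$ in order, padding epoch $j$ with independent standard normal variables until it has exactly $n_j$ entries. Let $U$ consist of the seed and all the bridges. For fixed $Q$, the run is a measurable function of $(U,Z)$.

By Proposition 8(i) and convexity, Lemma 6 applies with

$$\sum_ih_i\le C\sum_{j\ge j_0}2^jL_j^{-2p}j^{2p+1}\le C\sum_{j\ge j_0}j^C\,2^{-jp(2-m/s-1/p)}.$$

This is finite and tends to zero as $j_0\to\infty$. Let $P^1$ be the law of the run when the $Z$ are independent standard normal variables. It follows that $P\ll P^1$ and $d_{\rm TV}(P,P^1)\to0$.

Under $P^1$, every new segment at $x$ is a Brownian motion with drift $Q(x)$, independent of all earlier segments. The lengths to be read are determined by the seed and the earlier answers. By induction over the queries and independence of increments, the unread parts of the tapes remain independent Brownian motions with these drifts, conditionally on the seed and everything read so far. The $I_x$ in (8) are thus conditionally independent, with

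$$I_x\sim\mathcal N\big(\Lambda|\omega_x|Q(x),\,\Lambda|\omega_x|\big).$$

Hence $Y_k$ is conditionally $\mathcal N(\sum_x\omega_xQ(x),1)$. Apply Lemma 6 again, now to the seed and the variables $Y_k-Q(v_k)$. By Lemma 9 and (2), the sum of the $h_k$ is at most $C\sum_{j\ge j_0}j^{-2s}$. Thus $P^1\ll P^\circ$ and $d_{\rm TV}(P^1,P^\circ)\to0$, which proves (i) and (ii).

Suppose query $k$ lies in epoch $j$. The tape read up to its answer has length $k+o(k)$, because $\Lambda\le1+C/i$ in epoch $i$. The tape produced but not read has length at most

$$\sum_{i=j_0}^jK_iL_i=\sum_{i=j_0}^j2^i/i=o(k).$$

Both bounds are deterministic. A call that produces $L$ units lasts $W+N$ periods. This duration has conditional mean at most $(1+10\eta)L$, and it exceeds $(1+11\eta)L$ with negligible probability. Since $L_j$ grows geometrically, (9) and the Borel–Cantelli lemma show that the latter happens only finitely often. As $\eta\to0$ along the epochs, (iii) follows. Part (iv) holds because all nodes used lie in a cube of side $1/J_j$ containing $v_k$. □

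**Corollary 11.** *Under the hypotheses of Theorem 10, every property of the run that holds w.p.1 under $P^\circ$ holds w.p.1 on the plant. Convergence in probability is preserved, together with its rate. If $v_k\to\theta^*$ w.p.1 under $P^\circ$, then the plant input satisfies $u_t\to\theta^*$ w.p.1.*

**Proof.** By (i), events of zero or vanishing $P^\circ$-probability have zero or vanishing $P$-probability. The last claim then follows from (iv). □

In particular, this covers the finite-difference, random directions and simultaneous perturbation methods (Kushner & Clark, 1978; Spall, 1992), whenever their queries are kept in $\Omega$ and they converge on the static map. No convexity is assumed, so it applies equally to annealing, bandit and Bayesian methods. By (iii), rates counted in queries are also rates in physical time.

For exponentially stable plants, the restriction on dimension disappears if the queries concentrate quickly enough.

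**Corollary 12.** *Suppose Assumptions 2 and 4 hold with $p=\infty$ and any $m$, and replace (7) by $L_j:=2^{j/2}$. Then parts (i), (ii) and (iv) of Theorem 10 hold. Suppose also that $\|v_k-\theta^*\|_2=O(k^{-\gamma})$ w.p.1 under $P^\circ$, for some $\gamma>\frac1{2s}-\frac1{2m}$. Then $\limsup_k t_k/k\le1$ w.p.1.*

**Proof.** Each query causes a bounded number of calls, so epoch $j$ has at most $C2^j$ of them. Proposition 8(i), used with a large finite $p$, bounds each $h_i$ by $CL_j^{-3}$. The proofs of (i), (ii) and (iv) are then unchanged.

By (i), the assumed rate also holds under $P$. The number of nodes used in epoch $j$ is therefore w.p.1 of order at most $j^C2^{jm(1/(2s)-\gamma)_+}=o(2^{j/2})$. The unread tape again has length $o(k)$, and the time bound follows as before. □

### 5.2. Lower bounds

Put $\tau(n):=n^{1/(2p)}$ for $p<\infty$ and $\tau(n):=\ln n$ for $p=\infty$. This is the order of the time needed to settle to accuracy $n^{-1/2}$. Let $\alpha$ be as in (1).

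**Theorem 13.** *There is $M_*=M_*(m,s,p)$ such that, for $M\ge M_*$ and all large $n$,*

$$\mathcal T(n)\ge c\max\Big\{n,\ \sqrt{n^{1+\alpha}\tau(n)},\ n^{\alpha/2}\tau(n)\Big\}.\tag{10}$$

*If $p<\infty$ and $m/s+1/p=2$, then $\liminf_n\mathcal T(n)/n\ge c_0M$, where $c_0>0$ does not depend on $M$. In all other cases with $m/s+1/p\ge2$, one has $\mathcal T(n)/n\to\infty$.*

**Proof.** Take independent standard normal noise, and rescale time so that $T=1$.

*The plants.* Let $\psi:\mathbb R^m\to[0,1]$ be smooth and supported in the ball of radius $1/4$, with $\psi(0)=1$. Put

$$A:=M/M_*,\qquad J:=\big\lfloor(A\sqrt n/32)^{1/s}\big\rfloor,\qquad h:=1/J,\qquad d:=h^s,\qquad\delta:=Ad.$$

For large $n$ one has $32\le\delta\sqrt n\le64$. Choose $K:=\min\{n,J^m\}\asymp n^\alpha$ of the centres $x_l$ of the cubes of side $h$ that partition $\Omega$. For signs $\sigma_l=\pm1$, let

$$D(z):=d\sum_{l=1}^K\sigma_l\,\psi\big((z-x_l)/h\big),$$

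and consider the plant

$$\begin{aligned}\dot z&=u-z,&z(0)&=0,\\ \dot\rho&=-|\rho|^{1/p}\rho+\|u-z\|_2,&\rho(0)&=1,\\ y&=A\operatorname{sign}(D(z))\,\big(|D(z)|-|\rho|\big)_+.\end{aligned}\tag{11}$$

Its steady-state map is $Q=AD$, and $\|D\|_s$ is bounded independently of $h$ and the signs. Along all trajectories, $0<\rho\le\sqrt m$. After the input has been held for time $t$, one has $\|u-z\|_2\le\sqrt m\,e^{-t}$. A sufficiently large multiple of $(1+t)^{-p}$, or of $e^{-t/2}$ if $p=\infty$, is then a supersolution for $\rho$. Since

$$|y-Q(u)|\le A\big(|D(z)-D(u)|+\rho\big),$$

the plant belongs to $\mathcal P(s,p,M)$ for a suitable $M_*\ge2$.

*Each bump takes time to reach.* Call a sample *informative about $l$* if $z$ lies in the support of the $l$th bump and $\rho<d$. The output is then $\sigma_lg_t$, where $g_t\in[0,\delta]$ is determined by the inputs. At all other samples the output is zero.

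Consider informative samples at times $t<t'$ about different bumps. The supports are at least $h/2$ apart, so $\int_t^{t'}\|u-z\|_2\ge h/2$. Fix a level $R\in(d,1]$. If $\rho$ reaches $R$ between the two samples, then

$$t'-t\ge\int_d^R\rho^{-1-1/p}\,d\rho.$$

Otherwise, integration of (11) gives $t'-t\ge(h/2-d)R^{-1-1/p}$. Take $R=2d$ if $p<\infty$ and $R=\sqrt{hd}$ if $p=\infty$. Since $s>1$, both alternatives give $t'-t\ge\tau_0$ for large $n$, where

$$\tau_0:=\tfrac12(2d)^{-1/p}\quad(p<\infty),\qquad\tau_0:=\tfrac12\ln(h/d)\quad(p=\infty).$$

In either case $\tau_0\asymp\tau(n)$. The first informative sample also takes time at least $\tau_0$, because $\rho(0)=1$. The number $V_n$ of bumps with an informative sample by time $t_n$ therefore satisfies

$$V_n\le\min\{K,\ t_n/\tau_0\}.\tag{12}$$

*A test.* Let the algorithm query each $x_l$ exactly $\lfloor n/K\rfloor$ times, and ignore any remaining queries. Let $\chi_l=\pm1$ be the sign of the sum of the answers at $x_l$, and put $S:=K^{-1/2}\sum_l\sigma_l\chi_l$. Under $P^\circ$ the terms are independent. For large $n$, with $Z$ standard normal,

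$$E\,\sigma_l\chi_l=\Pr\big(|Z|\le\delta\sqrt{\lfloor n/K\rfloor}\big)\ge\Pr\big(|Z|\le32/\sqrt{2K}\big)\ge16/\sqrt K.$$

Chebyshev's inequality gives $P^\circ(S\ge8)\ge63/64$. A faithful interface must therefore have $P(S\ge8)\ge31/64$ for every choice of signs.

*What the interface can know.* Assume $E\,t_n<\infty$, and make the signs independent and uniform. Each measurement involves at most one sign, so the likelihood factorises. Given the interface's random numbers and its measurements up to $t_n$, the signs are thus independent, with means

$$b_l=\tanh\sum_tg_t(y_t+\epsilon_t).$$

The sum runs over the samples informative about $l$, so at most $V_n$ of the $b_l$ are nonzero.

The $\chi_l$ are functions of the same data. Hence $S$ has conditional variance at most $1$ and conditional mean at most $\bar S:=K^{-1/2}\sum|b_l|$. It follows that $31/64\le\Pr(\bar S\ge4)+1/16$, and so

$$E\sum_l|b_l|\ge\sqrt K.\tag{13}$$

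As time advances, the vector of conditional means is a bounded martingale starting from zero. In each period at most one coordinate moves, by at most $\delta|y_t+\epsilon_t|$. The conditional mean square of this step is at most $\delta^2(1+\delta^2)\le2\delta^2$. Optional stopping gives $E\sum b_l^2\le2\delta^2E\,t_n$. From (13), the bound $|b_l|\le1$ and the Cauchy–Schwarz inequality,

$$\sqrt K\le E\,V_n,\qquad K\le2\delta^2\,E\,t_n\,E\,V_n.$$

Combining these with (12) yields

$$E\,t_n\ge\max\Big\{\frac1{2\delta^2},\ \sqrt{\frac{K\tau_0}{2\delta^2}},\ \sqrt K\,\tau_0\Big\}.$$

The same bound holds for at least one choice of signs, which proves (10).

If $p<\infty$ and $m/s+1/p=2$, then $K=d^{-m/s}$ for large $n$, and $K\tau_0=2^{-1-1/p}A^2/\delta^2$. The middle term is then at least $c_0Mn$. In the remaining cases $n^{\alpha-1}\tau(n)\to\infty$, and the last claim follows from (10). □

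The plants (11) have only $m+1$ states, and their state equations may be disclosed to the interface. The obstruction is thus not caused by infinite dimension or by ignorance of the state dynamics.

### 5.3. Randomised waiting

Beyond the threshold, the bound (10) is matched by abandoning most measurements early. The output of a long measurement is rounded to a random lattice in such a way that the rounding error is exactly Gaussian. The measurement is stopped as soon as the rounded value is evident. The following lemma shows that the rounding also reduces the distributional error.

**Lemma 14.** *Let two laws on $[-\varrho,\varrho]$, with $\varrho\le1$, have total variation distance $\vartheta$. Their convolutions with $\mathcal N(0,1)$ satisfy $H^2\le C\vartheta^2\varrho^2$.*

**Proof.** For $|x|\le\varrho$, the ratio $\varphi(y-x)/\varphi(y)$ is at least $e^{-|y|-1}$ and differs from $1$ by at most $\varrho(|y|+1)e^{|y|+1}$. The convolved densities therefore satisfy

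$$f_1\ge e^{-|y|-1}\varphi,\qquad|f_1-f_2|\le2\vartheta\varrho(|y|+1)e^{|y|+1}\varphi.$$

Now use $H^2\le\int(f_1-f_2)^2/f_1$. □

**Theorem 15.** *For all $m\ge1$, $s>1$, $0<p\le\infty$ and $M\ge M_*$,*

$$\mathcal T(n)=n^{\Gamma+o(1)},$$

*with $\Gamma$ given by (1). The upper bound holds for every $M$, and with any fixed positive tolerance in place of $1/2$ in Definition 5.*

**Proof.** The lower bound is Theorem 13. If $m/s+1/p<2$, then $\Gamma=1$ and the upper bound is Theorem 10. The upper bound for $p=\infty$ follows from the finite case by letting $p\to\infty$. It remains to treat $p<\infty$ with $\alpha+1/(2p)\ge1$.

*The procedure.* Fix a small $\kappa>0$, let $n$ be large, and put

$$L_*:=n^{1/(2p)+2\kappa/p'}.$$

For $1\le L\le n^{p'/p}$, put $v:=1/L-1/L_*\ge1/(2L)$. Draw a lattice in $\mathbb R$ with a uniform offset and spacing $\Delta:=2\sqrt v\,\|Z\|_2$, where $Z$ is a standard normal vector in $\mathbb R^3$. Let $[g]$ denote the lattice point nearest to $g$.

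For fixed $g$, the error $[g]-g$ is uniform on $(-\Delta/2,\Delta/2)$ given $\Delta$. A coordinate of a uniform point on the unit sphere of $\mathbb R^3$ is uniform on $[-1,1]$, so $[g]-g\sim\mathcal N(0,v)$. A fixed interval of length $\ell$ contains a discontinuity of $[\,\cdot\,]$ with probability at most

$$\ell\,E\Delta^{-1}\le C\ell\sqrt L.\tag{14}$$

The procedure $\mathsf G'(x,L)$ starts $\mathsf G(x,L_*)$. After each measurement $i\le4L_*$, it checks whether $[\,\cdot\,]$ is constant on the interval $\hat\mu_i\pm3d_i$, where $d_i:=n^\kappa i^{-p'}$. If so, it stops and returns that constant. If $\mathsf G(x,L_*)$ finishes first, it returns $[G]$.

*Duration.* Couple this procedure with a hold that is never interrupted. By Assumption 4, the output $G$ of the latter is independent of the lattice. By (5) and Proposition 8(ii), except with negligible probability,

$$|\hat\mu_i-Q(x)|\le d_i,\qquad|G-Q(x)|\le n^\kappa L_*^{-p'}\le2d_i\qquad\text{for all }i\le4L_*.$$

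On this event the returned value is $[G]$. Also on this event, the procedure continues past measurement $i$ only if the fixed interval $Q(x)\pm4d_i$ contains a discontinuity. Sum (14) over $i$, and note that $E(W+N-4L_*)_+$ is negligible. The expected duration is at most

$$Cn^\kappa\sqrt L\,L_*^{1-p'}.\tag{15}$$

*Accuracy.* The law of $[G]$ is that of $G$ convolved with $\mathcal N(0,v)$. The target $\mathcal N(Q(x),1/L)$ is $\mathcal N(Q(x),1/L_*)$ convolved with the same law. Before convolving, clip both variables to $Q(x)\pm n^\kappa L_*^{-p'}$, which changes their laws negligibly. After centring and scaling by $\sqrt v$, Lemma 14 applies with

$$\varrho^2\le2n^{2\kappa}LL_*^{-2p'}\le2n^{-2\kappa},\qquad\vartheta^2\le\min\big\{1,\ CL_*^{1-2p}(\ln n)^{2p+1}\big\}.$$

The bound on $\vartheta$ comes from Proposition 8(i) and (2). Use the first entry of the minimum if $p<1/2$ and the second otherwise. Conditionally on the past, the output of $\mathsf G'(x,L)$ is then within $H^2$-distance

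$$Cn^{2\kappa}LL_*^{-2p}(\ln n)^{2p+1}\le CLn^{-1-\kappa}\tag{16}$$

of $\mathcal N(Q(x),1/L)$.

*The interface.* If $m\ge2s$, put $L:=1$ and answer query $k$ by $\mathsf G'(v_k,1)$. If $m<2s$, use $\Sigma$ with the single epoch $j_0=\lceil\log_2n\rceil$, put $L:=L_{j_0}$, and replace $\mathsf G$ by $\mathsf G'$. In both cases

$$L=n^{1-\alpha+o(1)},\qquad1\le L\le n^{1-\alpha}\le n^{p'/p},$$

and there are at most $Cn/L$ calls.

By (16), the $H^2$-errors of the calls sum to $O(n^{-\kappa})$. Lemma 6, applied as in the proof of Theorem 10, shows that the total variation distance from $P^\circ$ on the first $n$ answers tends to zero. By (15),

$$E\,t_n\le Cn^{1+\kappa}L^{-1/2}L_*^{1-p'}=n^{\frac{1+\alpha}2+\frac{1-p'}{2p}+O(\kappa)}.$$

Apart from the term $O(\kappa)$, the exponent is the second entry in (1) if $p\ge1/2$ and the third if $p<1/2$. Since $\kappa$ is arbitrary, the proof is complete. □

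## 6. Examples

The first example shows that a direct connection with a fixed waiting time does not preserve convergence. Consider the exponentially stable plant

$$\dot x_1=-x_1+u,\qquad\dot x_2=-2x_2+2u,\qquad y=\sqrt{1+x_1^2}+x_2-x_1.\tag{17}$$

Its steady-state map $Q(u)=\sqrt{1+u^2}$ has the unique minimiser $0$. The finite-difference scheme of Khong et al. (2015) applies $\theta_j+c_j$ and then $\theta_j-c_j$, each for time $T$. From the two noisy samples $y_j^\pm$ it forms

$$\theta_{j+1}=\theta_j-a_j\frac{y_j^+-y_j^-}{2c_j}.$$

**Proposition 16.** *Let $a_j=1/j$ and $c_j=j^{-1/6}$, and let the noise be independent, uniformly bounded and of mean zero. For every $T>0$ and every initial condition, this scheme applied to (17) satisfies $\theta_j\to-1/\sinh T$ w.p.1.*

**Proof.** Let $e_{j,i}:=x_i-\theta_j$ at the start of iteration $j$, and let $\lambda_i:=e^{-iT}$ for $i=1,2$. Solving (17) gives

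$$e_{j+1,i}=\lambda_i^2e_{j,i}-(1-\lambda_i)^2c_j-(\theta_{j+1}-\theta_j).$$

The output map is globally Lipschitz, so $|\theta_{j+1}-\theta_j|=O\big((a_j/c_j)(1+\|e_j\|_2)\big)$. Hence $e_j$ is bounded and $\theta_{j+1}-\theta_j=o(c_j)$. The recursion then gives $e_{j,i}/c_j\to-\gamma_i$, where $\gamma_i:=\tanh(iT/2)$.

The two sampled values of $x_i$ are therefore $\theta_j\pm\gamma_ic_j+o(c_j)$. As $Q'$ and $Q''$ are bounded, the noise-free difference quotient is $F(\theta_j)+o(1)$, where

$$F(\theta):=\gamma_1Q'(\theta)+\gamma_2-\gamma_1=\gamma_1\Big(\frac\theta{\sqrt{1+\theta^2}}+\frac1{\cosh T}\Big).$$

The series of noise terms in the update converges w.p.1, because $\sum(a_j/c_j)^2<\infty$. Absorbing its tail into the iterate gives $\tilde\theta_j=\theta_j+o(1)$ with

$$\tilde\theta_{j+1}=\tilde\theta_j-a_j\big(F(\tilde\theta_j)+o(1)\big).$$

The function $F$ is bounded and strictly increasing, and it vanishes at $-1/\sinh T$. Since $a_j\to0$ and $\sum a_j=\infty$, the iterates converge to that point. □

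The iterates are bounded, so this example meets Assumptions 2 and 9 of Khong et al. (2015) and contradicts their Theorem 12. The proof given there treats the accumulated transient terms as vanishing because the individual terms vanish. By Corollary 11, the same method kept in an interval around $0$ and connected through $\Sigma$ retains its static convergence, for every $T>0$.

Table 1 specialises Theorems 10, 13 and 15 to the smoothness $s=3$ assumed in that paper.

**Table 1.** Time needed to answer $n$ queries for $s=3$ and $M\ge M_*$.

| Transient | Inputs | Emulation time $\mathcal T(n)$ |
|---|---|---|
| Exponential | $m\le5$ | At most $n+o(n)$ |
| Exponential | $m\ge6$ | Between $cn\sqrt{\ln n}$ and $n^{1+o(1)}$ |
| $t^{-1}$ | $m\le2$ | At most $n+o(n)$ |
| $t^{-1}$ | $m\ge6$ | $n^{5/4+o(1)}$ |
| $t^{-1/2}$ | $m=1$ | $n^{13/12+o(1)}$ |

## 7. Conclusions

Under Assumptions 2 and 4, a noisy dynamical system can stand in for its steady-state map for every optimisation algorithm. Uniformly over large classes of plants, this costs asymptotically no extra time exactly when $m/s+1/p<2$. Beyond that threshold, the optimal exponent is given by (1) and is attained by waiting for a random time.

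Three questions are left open. The first is the exact subpolynomial factor for exponentially stable plants with $m\ge2s$. The second is whether interfaces with moderate constants exist, since those constructed here become efficient only over very long horizons. The third is whether Lyapunov stability and the cost accumulated during the search can also be transferred, as neither follows from the law of the run alone.
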